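\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rate}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{V}}
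\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lace}{\textsc{LACE}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Rates for Federated Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to universal constants, the minimax rate for stochastic monotone variational inequalities solved by $M$ clients in $R$ rounds of $K$ local steps. For $L$-Lipschitz operators with noise level $\sigma$, heterogeneity $\zeta$ and radius $D$, the rate is
\[
\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\min\left\{\frac{LD^2}{R},\ \frac{\sigma D}{\sqrt{KR}}+\frac{\zeta D}{R}\right\}.
\]
The upper bound allows a non-smooth convex regularizer. It uses a local extragradient method with an anchor and a correction term, which lowers the cost of heterogeneity from the $\zeta D/\sqrt R$ of Wang and Kale (2026) to $\zeta D/R$. The lower bound holds for all randomized algorithms. In the homogeneous case it closes the $\log M$ gap left by Novoselov et al.\ (2026). We also prove that Local Extra SGD itself attains the rate of Local SGD. This removes the extra $\sqrt K$ from the main bound of Wang and Kale, with no change to the method and no further assumption.
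\end{abstract}

\section{Introduction}

In federated learning, $M$ clients solve a common problem while communicating rarely \citep{mcmahan2017}. Each client takes $K$ stochastic steps on its own data, the clients exchange messages, and this is repeated for $R$ rounds. For smooth convex minimization with identical clients, the standard method is Local SGD (LSGD), whose error is of order
\begin{equation}\label{eq:lsgd}
\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\Delta,\qquad \Delta:=\frac{L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}
\end{equation}
\citep{woodworth2020a}. Here $L$ is the smoothness constant, $\sigma^2$ the variance, and $D$ the radius of the problem.

This paper concerns monotone variational inequalities (VIs), which also cover convex-concave games and fixed points of nonexpansive maps. The counterpart of LSGD for VIs is Local Extra SGD (LESGD). \citet{wang2026} proved that LESGD satisfies \eqref{eq:lsgd} with $LD^2/(\sqrt KR)$ as the first term, and attributed the loss to the expansiveness of the extragradient map. To avoid it they designed the double-loop methods LIPPAX and SLIPPAX. The latter recovers \eqref{eq:lsgd} for bounded operators, up to logarithms and dimension-dependent terms. They asked whether these restrictions can be lifted, whether the $R^{-2/3}$ term in their composite bound is needed, and what can be achieved with heterogeneous clients.

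Since then, \citet{novoselov2026} have shown that for homogeneous unconstrained VIs, the better of single-client and minibatch extragradient is optimal up to a factor $\log(2M)$. That result leaves open the behavior of LESGD, the exact dependence on $M$, and the heterogeneous case. We address all three. Our main result (Theorem~\ref{thm:minimax}) is that the minimax error for heterogeneous composite VIs is within universal constants of
\begin{equation}\label{eq:rate}
\Rate_\zeta:=\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\min\left\{\frac{LD^2}{R},\ \frac{\sigma D}{\sqrt{KR}}+\frac{\zeta D}{R}\right\},
\end{equation}
where $\zeta$ bounds the deviation of the clients' operators from their mean. Table~\ref{tab:summary} compares the following contributions with earlier work.

\begin{table}[t]
\centering
\caption{Bounds for federated monotone VIs, with $L=D=1$ and constants omitted. The quantities $\Delta$ and $\Rate_\zeta$ are defined in \eqref{eq:lsgd} and \eqref{eq:rate}. A star marks bounds that assume a bounded operator.}
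\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.45}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Setting & Method & Reference & Bound\\
\midrule
Homogeneous & LESGD & \citet{wang2026} & $\frac{1}{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\Delta$\\
 & SLIPPAX$^*$ & \citet{wang2026} & $\widetilde O\big(\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\Delta+\text{terms depending on }d\big)$\\
 & LESGD & \textbf{Theorem~\ref{thm:lesgd}} & $\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\min\big\{\Delta,\frac{\sigma}{\sqrt{KR}}\big\}$\\
 & best baseline & \citet{novoselov2026} & $\min\{1,\Rate_0\}$\\
 & lower bound & \citet{novoselov2026} & $\min\{1,\Rate_0\}/\log(2M)$\\
 & lower bound & \textbf{Theorem~\ref{thm:minimax}} & $\min\{1,\Rate_0\}$\\
\midrule
Composite & dual-space LESGD$^*$ & \citet{wang2026} & $\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{1}{R^{2/3}}$\\
Heterogeneous & LESGD & \citet{wang2026} & $\frac{1}{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\Delta+\frac{\zeta^{2/3}}{R^{2/3}}+\frac{\sqrt{\zeta\sigma}}{K^{1/4}\sqrt R}+\frac{\zeta}{\sqrt R}$\\
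\midrule
Heterogeneous & minibatch & \citet{juditsky2011} & $\frac1R+\frac{\sigma}{\sqrt{MKR}}$\\
and composite & \lace\ or minibatch & \textbf{Corollary~\ref{cor:upper}} & $\Rate_\zeta$\\
 & lower bound & \textbf{Theorem~\ref{thm:minimax}} & $\Rate_\zeta$\\
\bottomrule
\end{tabular}}
\end{table}

\begin{itemize}
\item \textbf{LESGD.} For every monotone Lipschitz operator, LESGD attains \eqref{eq:lsgd} (Theorem~\ref{thm:lesgd}). The bound involves no logarithm, no dimension, and no bound on the operator or its Hessian.

\item \textbf{Heterogeneous and composite VIs.} We introduce Local Anchored Corrected Extragradient (\lace), whose error is at most
$\frac{LD^2}{KR}+\frac{3\sigma D}{\sqrt{KR}}+\frac{\zeta D}{R}$ (Theorem~\ref{thm:lace}). Choosing between \lace\ and minibatching gives $3\Rate_\zeta$. The gain can be polynomial. For $L=D=\sigma=1$, $K=R^2$ and $\zeta=R^{-1/2}$, the earlier heterogeneous bounds in Table~\ref{tab:summary} are of order $R^{-1}$, while ours is of order $R^{-3/2}$.

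\item \textbf{Lower bounds.} No randomized algorithm improves on $\Rate_\zeta$ by more than a constant factor, however large $M$ is (Theorems~\ref{thm:lower} and~\ref{thm:minimax}).
\end{itemize}

Each result rests on a separate idea. For LESGD, a bound on client drift is needed only when the step size is below $1/(2LK)$, and in that range the expansion of the extragradient map is harmless. For \lace, the drift caused by heterogeneity is absorbed into a telescoping potential. For the lower bound, we build a chain in which each link is a block of coordinates. A link opens only when more than half of its block has been found, and an oracle call reveals at most one coordinate of that block. This limits the progress of every client for every realization of the noise, so no maximum over $M$ random outcomes enters the bound.

\section{Related Work}

\paragraph{Variational Inequalities.}
The extragradient method is due to \citet{korpelevich1976}. Our upper bounds use the mirror-prox inequality of \citet{nemirovski2004}, in the stochastic form of \citet{juditsky2011}. The step sizes inside a round of \lace\ follow the pattern of mirror-prox sliding \citep{lanouyang2021}. Shift maps, on which our hard instances are modeled, are standard in lower bounds for fixed-point iterations; see \citet{park2022}.

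\paragraph{Federated Optimization.}
\citet{woodworth2020a,woodworth2020b} compare LSGD with minibatch SGD. For homogeneous convex minimization, \citet{woodworth2021} show that the better of a single-machine method and a minibatch method is optimal up to logarithms in $M$. Their oracle hides the next coordinate of a chain with fixed probability, as in \citet{arjevani2023}. We use that framework with a different chain and oracle. We also use hidden random directions \citep{woodworth2016,carmon2020} and the division of a chain into odd and even links \citep{arjevani2015}. A chain that advances only after several coordinates are found appears, for a nonconvex problem, in \citet{tyurin2025}.

The parts of \lace\ have precedents in minimization. Drift corrections appear in \citet{karimireddy2020}, and a proximal term with a multiplier update appears in \citet{acar2021}. Communication sliding \citep{lan2020} solves the local subproblems of a primal-dual method inexactly and keeps both the average and the last iterate. Viewing averaging as an occasional projection is central to \citet{mishchenko2022}.

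\paragraph{Federated Variational Inequalities.}
LESGD was analyzed by \citet{beznosikov2022}, and a composite version by \citet{bai2024}. \citet{wang2026} sharpened both analyses. We reuse their observation that only the squared drift matters. Minibatch extragradient for distributed saddle problems is studied by \citet{beznosikov2025}. \citet{kuruzov2022} apply sliding to non-smooth decentralized saddle problems, \citet{zhang2024} use control variates under strong-monotonicity-type conditions, and \citet{beznosikov2023} exploit a second-order form of similarity.

The closest lower bound is Theorem~4.2 of \citet{novoselov2026}. It treats homogeneous clients under a noise model that includes ours, and it loses a factor $\log(2M)$. The upper bound $O(\Rate_0)$ for unconstrained homogeneous problems is also part of that theorem, and we do not claim it as new. For homogeneous affine operators, the last term of \eqref{eq:rate} can be dropped \citep{novoselov2026}, and LESGD achieves this \citep{dvinskikh2026}.

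\section{Preliminaries}

All norms are Euclidean. Client $m\in[M]$ holds an operator $V_m:\R^d\to\R^d$, and $V=\frac1M\sum_mV_m$. The problem is \emph{homogeneous} if $V_m=V$ for all $m$.

\begin{ass}[Monotonicity and Smoothness]\label{ass:op}
For all $m$ and all $\z,\z'\in\R^d$,
\[
\ip{V_m(\z)-V_m(\z')}{\z-\z'}\ge0,\qquad \|V_m(\z)-V_m(\z')\|\le L\|\z-\z'\|.
\]
\end{ass}

\begin{ass}[Oracle]\label{ass:oracle}
A call of client $m$ at $\z$ draws a fresh independent sample $\xi$ and returns $\widetilde V_m(\z)=\widetilde V_m(\z,\xi)$, where $\E\widetilde V_m(\z)=V_m(\z)$ and $\E\|\widetilde V_m(\z)-V_m(\z)\|^2\le\sigma^2$.
\end{ass}

The clients know a proper closed convex function $\phi:\R^d\to\R\cup\{+\infty\}$ and a starting point $\z_0\in\dom\phi$. Taking $\phi=0$ gives the unconstrained VI, and an indicator function gives a constrained one. A \emph{solution} is a point $\z^*$ with $\ip{V(\z)}{\z^*-\z}+\phi(\z^*)-\phi(\z)\le0$ for all $\z\in\dom\phi$. For $D>0$, we measure the quality of a point $\x$ by the restricted gap
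\[
\err(\x)=\sup_{\z\in\Z_D}\big\{\ip{V(\z)}{\x-\z}+\phi(\x)-\phi(\z)\big\},\qquad \Z_D=\{\z\in\dom\phi:\|\z-\z_0\|\le D\}.
\]
For $\phi=0$ this is the criterion in Theorem~1 of \citet{wang2026}.

\begin{ass}[Heterogeneity]\label{ass:het}
For all $\z\in\Z_D$, we have $\frac1M\sum_m\|V_m(\z)-V(\z)\|^2\le\zeta^2$.
\end{ass}

This is weaker than the condition of \citet{wang2026}, which bounds $\|V_m(\z)-V(\z)\|$ for every client and every $\z\in\R^d$.

\begin{defn}[Federated Algorithm]\label{def:alg}
A federated algorithm runs for $R$ rounds, in each of which every client makes $2K$ oracle calls. A query is any measurable function of a shared random seed, the answers received by all clients in earlier rounds, and the answers received earlier in the current round by the querying client. The output $\x_o$ is any measurable function of the seed and all answers. The algorithm may use $\phi,\z_0,L,\sigma,\zeta$ and $D$.
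\end{defn}

The budget $2K$ corresponds to $K$ extragradient steps. In step-size formulas, a fraction with denominator $0$ is read as $+\infty$.

\section{Faster Rates for Federated VIs}

Section~\ref{sec:lesgd} treats LESGD on homogeneous unconstrained problems. Section~\ref{sec:lace} presents \lace\ and the general upper bound.

\subsection{Faster Rates for LESGD}\label{sec:lesgd}

We study LESGD in the form used by \citet{wang2026}. All clients start at $\z_0^m=\z_0$. For $t=1,\dots,T=KR$, they set
\begin{equation}\label{eq:lesgd}
\begin{aligned}
\x_t^m&=\begin{cases}\z_{t-1}^m-\eta\widetilde V_m(\z_{t-1}^m),&K\nmid t,\\ \frac1M\sum_{j}\big(\z_{t-1}^j-\eta\widetilde V_j(\z_{t-1}^j)\big),&K\mid t,\end{cases}\\
\z_t^m&=\begin{cases}\z_{t-1}^m-\eta\widetilde V_m(\x_t^m),&K\nmid t,\\ \frac1M\sum_{j}\big(\z_{t-1}^j-\eta\widetilde V_j(\x_t^j)\big),&K\mid t.\end{cases}
\end{aligned}
\end{equation}
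The output is $\x_o=\frac1{MT}\sum_{m,t}\x_t^m$. This version averages twice per period, so it fits Definition~\ref{def:alg} with $2R$ rounds. The following theorem is proved in Appendix~\ref{app:lesgd}.

\begin{theorem}\label{thm:lesgd}
Let the problem be homogeneous with $\phi=0$, and let Assumptions~\ref{ass:op} and~\ref{ass:oracle} hold. For every $0<\eta\le\frac1{2L}$, LESGD satisfies
\begin{equation}\label{eq:lesgd-eta}
\E[\err(\x_o)]\le\frac{D^2}{2\eta KR}+\frac{\sigma D}{\sqrt{MKR}}+\eta\sigma^2\min\left\{2,\ \frac4M+20\eta LK\right\}.
\end{equation}
In particular, let
\[
\eta_1=\min\left\{\frac1{2L},\ \frac{D\sqrt M}{2\sigma\sqrt{KR}},\ \frac14\Big(\frac{D^2}{L\sigma^2K^2R}\Big)^{1/3}\right\},\qquad
\eta_2=\min\left\{\frac1{2L},\ \frac{D}{2\sigma\sqrt{KR}}\right\},
\]
and take $\eta=\eta_1$ if $2\Delta\le\sigma D/\sqrt{KR}$ and $\eta=\eta_2$ otherwise. Then
\begin{equation}\label{eq:lesgd-rate}
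\E[\err(\x_o)]\le\frac{LD^2}{KR}+\frac{4\sigma D}{\sqrt{MKR}}+\min\left\{\frac{4L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}},\ \frac{2\sigma D}{\sqrt{KR}}\right\}.
\end{equation}
\end{theorem}

Thus LESGD has the rate \eqref{eq:lsgd} at every noise level. \citet{wang2026} obtained this rate, with various algorithms, under additional conditions on the noise or the operator.

\begin{remark}[Why the $\sqrt K$ disappears]
The extragradient map can increase distances \citep{gorbunov2022}, which makes drift hard to control at large step sizes. However, it does not increase the gap potential, and neither does averaging. This gives a bound with noise term $2\eta\sigma^2$ that makes no reference to drift. Once $\eta LK\ge\frac12$, this term is already at most $4LK\eta^2\sigma^2$, which is the order that a drift analysis aims for.
\end{remark}

\subsection{Faster Rates by Anchoring and Correction}\label{sec:lace}

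We now allow different operators $V_m$ and a general $\phi$. The new difficulty is the term
\begin{equation}\label{eq:cross}
\frac1M\sum_m\ip{V_m(\z)-V(\z)}{\x^m-\overline\x},
\end{equation}
which arises when the clients' gaps at their own points $\x^m$ are converted into the gap at the mean $\overline\x$. Bounding it by Cauchy--Schwarz leads to the $\zeta D/\sqrt R$ term of \citet{wang2026}.

Algorithm~\ref{alg:lace} makes \eqref{eq:cross} telescope. Each client keeps a correction $\y^m$, which accumulates its past deviations from the mean and is added to its operator. Updating $\y^m$ creates a quadratic error. An anchor of strength $\rho$ at the last synchronized point supplies the quadratic term that cancels it. We write $\prox_{\phi/\beta}(\bv)=\argmin_{\bu}\{\phi(\bu)+\frac\beta2\|\bu-\bv\|^2\}$.

\begin{algorithm}[t]
\caption{Local Anchored Corrected Extragradient (\lace)}\label{alg:lace}
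\begin{algorithmic}[1]
\STATE Input: $\eta>0$ and $\rho\ge0$. Set $\beta_k=1/\eta+k\rho$ and $\y_0^m=\mathbf 0$ for all $m$.
\FOR{$r=1$ to $R$}
\FOR{each client $m=1,\dots,M$}
\STATE $\z_{r,0}^m=\z_{r-1}$
\FOR{$k=1$ to $K$}
\STATE $\bv=\beta_{k-1}\z_{r,k-1}^m+\rho\,\z_{r-1}-\y_{r-1}^m$
\STATE $\x_{r,k}^m=\prox_{\phi/\beta_k}\big((\bv-\widetilde V_m(\z_{r,k-1}^m))/\beta_k\big)$
\STATE $\z_{r,k}^m=\prox_{\phi/\beta_k}\big((\bv-\widetilde V_m(\x_{r,k}^m))/\beta_k\big)$
\ENDFOR
\STATE $\x_r^m=\frac1K\sum_k\x_{r,k}^m$
\ENDFOR
\STATE Communicate: $\z_r=\frac1M\sum_m\z_{r,K}^m$ and $\overline\x_r=\frac1M\sum_m\x_r^m$
\STATE $\y_r^m=\y_{r-1}^m+\rho(\x_r^m-\overline\x_r)$ for all $m$
\ENDFOR
\RETURN $\x_o=\frac1R\sum_r\overline\x_r$
\end{algorithmic}
\end{algorithm}

A local step costs two oracle calls and two proximal steps, and a client sends two vectors per round. The proof of the next theorem is in Appendix~\ref{app:lace}.

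\begin{theorem}\label{thm:lace}
Let Assumptions~\ref{ass:op}--\ref{ass:het} hold. With $\rho=\zeta/D$ and $\eta=\min\big\{\frac1{2L},\frac{D}{2\sigma\sqrt{KR}}\big\}$, Algorithm~\ref{alg:lace} satisfies
\[
\E[\err(\x_o)]\le\frac{LD^2}{KR}+\frac{3\sigma D}{\sqrt{KR}}+\frac{\zeta D}{R}.
\]
\end{theorem}

When the noise or the heterogeneity is large, it is better to spend all calls of a round at one common point. This is minibatch extragradient, described in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:upper}
Let Assumptions~\ref{ass:op}--\ref{ass:het} hold. Run \lace\ if $\frac{\sigma D}{\sqrt{KR}}+\frac{\zeta D}{R}\le\frac{LD^2}{R}$, and minibatch extragradient otherwise. Then $\E[\err(\x_o)]\le3\Rate_\zeta$.
\end{cor}

To compare with bounds of the form \eqref{eq:lsgd}, use $\min\{A,B+C\}\le A^{1/3}B^{2/3}+A^{1/3}C^{2/3}$:
\[
\Rate_\zeta\le\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\Delta+\frac{L^{1/3}\zeta^{2/3}D^{4/3}}{R}.
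\]
The last term is a factor $R^{1/3}$ below the corresponding term for LSGD in heterogeneous convex minimization \citep{woodworth2020b}. The corollary also shows that, in Euclidean geometry, composite problems require neither a bounded operator nor a noise-independent $R^{-2/3}$ term.

\section{Lower Bounds for Federated VIs}

The next theorem shows that the first and last terms of $\Rate_\zeta$ are necessary even when $\phi=0$. Queries and outputs are unrestricted. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix $L,D>0$, $\sigma,\zeta\ge0$ and integers $M,K,R\ge1$. In each case below, there is a dimension in which every federated algorithm has an instance that satisfies Assumptions~\ref{ass:op}--\ref{ass:het}, has $\phi=0$ and a zero of $V$ in $\Z_D$, and is as described.
\begin{enumerate}
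\item[(i)] The instance is homogeneous, $\|\widetilde V_m(\z)-V(\z)\|\le\sigma$ always holds, and
\[
\E[\err(\x_o)]\ge c\left(\frac{LD^2}{KR}+\min\left\{\frac{LD^2}{R},\frac{\sigma D}{\sqrt{KR}}\right\}\right).
\]
Moreover, $V$ is co-coercive: $\|V(\z)-V(\z')\|^2\le L\ip{V(\z)-V(\z')}{\z-\z'}$ for all $\z,\z'$.
\item[(ii)] (For $M\ge2$.) The oracles are exact, $\|V_m(\z)-V(\z)\|\le\zeta$ for all $m$ and all $\z\in\R^d$, and
\[
\E[\err(\x_o)]\ge c\,\frac{\min\{LD^2,\zeta D\}}{R}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Why the $\log M$ disappears]
If each call opens the next link of a chain with some fixed probability, the luckiest of $M$ clients can advance much further than a typical one. This is the source of the logarithms in \citet{woodworth2021} and \citet{novoselov2026}. Our links are blocks of $n$ coordinates, and passing one always takes more than $n/2$ calls.

The main task is to make such a gate compatible with monotonicity. For a block with nonnegative entries, let $s$ be its component along the all-ones direction, and let $\omega$ be the norm of the remainder. After clipping, we pass $(s-\omega)/2$ to the next block and keep $(s+\omega)/2$. Nothing is passed when at most half of the entries are positive, since then $s\le\omega$. The parallelogram law makes the resulting map nonexpansive.
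\end{remark}

Adding the classical statistical lower bound gives our main result. Its proof is in Appendix~\ref{app:minimax}.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Fix $L,D>0$, $\sigma,\zeta\ge0$ and integers $M,K,R\ge1$, with $\zeta=0$ if $M=1$. Let
\[
\mathfrak R=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[\err(\x_o)],
\]
where instances satisfy Assumptions~\ref{ass:op}--\ref{ass:het} and have a solution in $\Z_D$. Let $\mathfrak R^{\rm unc}$ be the same quantity with $\phi=0$. For a universal constant $c>0$,
\[
c\,\Rate_\zeta\le\mathfrak R\le3\,\Rate_\zeta,\qquad
c\min\{LD^2,\Rate_\zeta\}\le\mathfrak R^{\rm unc}\le3\min\{LD^2,\Rate_\zeta\}.
\]
For $\zeta=0$, the same bounds hold over homogeneous instances.
\end{theorem}

\section{Conclusion}

We have identified the minimax rate \eqref{eq:rate} for federated monotone VIs, including heterogeneous and composite problems. In the worst case, local steps improve on minibatching by more than a constant factor exactly when $K\gg1$, $\sigma\ll LD\sqrt{K/R}$ and $\zeta\ll LD$, and in that regime \lace\ is optimal. We have also shown that LESGD matches the rate of LSGD without additional assumptions.

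Some questions remain. Our results are Euclidean, whereas the composite theorem of \citet{wang2026} is stated for general mirror maps. Our step sizes, and the choice in Corollary~\ref{cor:upper}, use the problem parameters. We do not claim that LESGD is minimax optimal in every regime. Finally, our hard instances are high-dimensional and are not constructed as saddle-point operators, so we have not shown that the lower bound holds for convex-concave games alone.

\appendix

\section{Two Basic Lemmas}

The first lemma is the standard mirror-prox inequality with a strongly convex composite term.

\begin{lemma}\label{lem:step}
On a Euclidean space, let $A$ be $L$-Lipschitz, and let $\psi$ be proper, closed and $\mu$-strongly convex, with $\mu\ge0$. Let $\beta\ge2L$. For arbitrary vectors $\w,\e,\e'$, define
\begin{align*}
\x&=\argmin_{\bu}\big\{\ip{A(\w)+\e}{\bu}+\psi(\bu)+\tfrac\beta2\|\bu-\w\|^2\big\},\\
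\w^+&=\argmin_{\bu}\big\{\ip{A(\x)+\e'}{\bu}+\psi(\bu)+\tfrac\beta2\|\bu-\w\|^2\big\}.
\end{align*}
Then for every $\z\in\dom\psi$,
\[
\ip{A(\x)}{\x-\z}+\psi(\x)-\psi(\z)\le\frac\beta2\|\w-\z\|^2-\frac{\beta+\mu}2\|\w^+-\z\|^2+\frac{\|\e-\e'\|^2}{\beta}+\ip{\e'}{\z-\x}.
\]
\end{lemma}

\begin{proof}
Write $\g=A(\w)+\e$ and $\g'=A(\x)+\e'$. Both objectives are $(\beta+\mu)$-strongly convex, so
\begin{align*}
\ip{\g'}{\w^+-\z}+\psi(\w^+)-\psi(\z)&\le\tfrac\beta2\|\w-\z\|^2-\tfrac\beta2\|\w^+-\w\|^2-\tfrac{\beta+\mu}2\|\w^+-\z\|^2,\\
\ip{\g}{\x-\w^+}+\psi(\x)-\psi(\w^+)&\le\tfrac\beta2\|\w^+-\w\|^2-\tfrac\beta2\|\x-\w\|^2-\tfrac\beta2\|\x-\w^+\|^2.
\end{align*}
By Young's inequality and the Lipschitz bound,
\[
\ip{\g'-\g}{\x-\w^+}\le\tfrac\beta2\|\x-\w^+\|^2+\tfrac{L^2}{\beta}\|\x-\w\|^2+\tfrac1\beta\|\e-\e'\|^2.
\]
Add the three inequalities, use $L^2/\beta\le\beta/2$, and move $\ip{\e'}{\x-\z}$ to the right side.
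\end{proof}

The \emph{noise} of a call of client $m$ at $\z$ is $\widetilde V_m(\z)-V_m(\z)$. Order the calls by time, breaking ties by client index. The noises then form a martingale difference sequence, so noises of distinct calls are orthogonal in $L^2$. All iterates of our algorithms are square integrable, because the operators and the proximal maps are Lipschitz.

\begin{lemma}\label{lem:noise}
Let $\e_1,\dots,\e_n$ be the noises of $n$ distinct calls, and let $\x_i$ be square integrable and determined before the $i$-th of these calls. Then
\[
\E\sup_{\z\in\Z_D}\frac1n\sum_i\ip{\e_i}{\z-\x_i}\le\frac{\sigma D}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Each $\ip{\e_i}{\z_0-\x_i}$ has mean zero and does not depend on $\z$. The remaining part is at most $D\|\frac1n\sum_i\e_i\|$, and $\E\|\frac1n\sum_i\e_i\|^2\le\sigma^2/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lesgd}}\label{app:lesgd}

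Equip $(\R^d)^M$ with the inner product $\frac1M\sum_m\ip{\bu^m}{\bv^m}$, and identify $\z\in\R^d$ with $(\z,\dots,\z)$. These vectors form the consensus subspace. Let $Q$ be the projection onto its orthogonal complement. A bar denotes the mean over clients.

Let $\e_t^m$ and $\e_t'^m$ be the noises of the calls at $\z_{t-1}^m$ and $\x_t^m$. Write $\bX_t,\bZ_t,\bE_t,\bE_t'$ for the stacked iterates and noises. Let $\bV$ apply $V$ to each component; it is monotone and $L$-Lipschitz.

\paragraph{A bound that does not use drift.}
Step $t$ of \eqref{eq:lesgd} is the step of Lemma~\ref{lem:step} in $(\R^d)^M$, with $A=\bV$, $\beta=1/\eta$ and $\mu=0$. The function $\psi$ is $0$ if $K\nmid t$, and the indicator of the consensus subspace if $K\mid t$. In both cases $\psi(\bX_t)=\psi(\z)=0$ for $\z\in\Z_D$. By monotonicity and the lemma,
\begin{align*}
\ip{V(\z)}{\overline\x_t-\z}&\le\ip{\bV(\bX_t)}{\bX_t-\z}\\
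&\le\frac{\|\bZ_{t-1}-\z\|^2-\|\bZ_t-\z\|^2}{2\eta}+\eta\|\bE_t-\bE_t'\|^2+\ip{\bE_t'}{\z-\bX_t}.
\end{align*}
Average over $t$, take the supremum over $\z\in\Z_D$, and then take expectations. Since $\E\|\bE_t-\bE_t'\|^2\le2\sigma^2$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:A}
\E[\err(\x_o)]\le\frac{D^2}{2\eta T}+\frac{\sigma D}{\sqrt{MT}}+2\eta\sigma^2.
\end{equation}
If $\eta LK>\frac12$, the minimum in \eqref{eq:lesgd-eta} equals $2$, and \eqref{eq:lesgd-eta} follows.

\paragraph{Drift for small step sizes.}
Now let $\eta LK\le\frac12$. Let $\delta^2$ be the largest of the numbers $\E\|Q\bX_t\|^2$ and $\E\|Q\bZ_t\|^2$ over $t\le T$. Both vanish when $K\mid t$. Otherwise, let $t_0<t$ be the last multiple of $K$. Then
\[
Q\bZ_t=-\eta\sum_{s=t_0+1}^tQ\big(\bV(\bX_s)+\bE_s'\big),\qquad Q\bX_t=Q\bZ_{t-1}-\eta Q\big(\bV(\bZ_{t-1})+\bE_t\big).
\]
Each is a sum of at most $K$ operator terms and at most $K$ orthogonal noise terms. For any stacked vector $\bX$ with mean $\overline\x$,
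\[
\|Q\bV(\bX)\|=\|Q(\bV(\bX)-\bV(\overline\x))\|\le L\|Q\bX\|.
\]
The triangle inequality in $L^2$ therefore gives $\delta\le\eta KL\delta+\eta\sigma\sqrt K$, and so
\begin{equation}\label{eq:drift}
\delta^2\le4\eta^2\sigma^2K.
\end{equation}

\paragraph{The averaged iterates.}
Put $\bb_t=\frac1M\sum_mV(\z_{t-1}^m)-V(\overline\z_{t-1})$ and $\bb_t'=\frac1M\sum_mV(\x_t^m)-V(\overline\x_t)$. Both have second moment at most $L^2\delta^2$. For every $t$,
\[
\overline\x_t=\overline\z_{t-1}-\eta\big(V(\overline\z_{t-1})+\bb_t+\overline\e_t\big),\qquad
\overline\z_t=\overline\z_{t-1}-\eta\big(V(\overline\x_t)+\bb_t'+\overline\e_t'\big).
\]
Lemma~\ref{lem:step} in $\R^d$, with $\psi=0$, $\e=\bb_t+\overline\e_t$ and $\e'=\bb_t'+\overline\e_t'$, yields
\begin{align*}
\ip{V(\overline\x_t)+\bb_t'}{\overline\x_t-\z}\le{}&\frac{\|\overline\z_{t-1}-\z\|^2-\|\overline\z_t-\z\|^2}{2\eta}\\
&+2\eta\|\bb_t-\bb_t'\|^2+2\eta\|\overline\e_t-\overline\e_t'\|^2+\ip{\overline\e_t'}{\z-\overline\x_t}.
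\end{align*}
As observed by \citet{wang2026}, the left side equals
\[
\frac1M\sum_m\ip{V(\x_t^m)}{\x_t^m-\z}-\frac1M\sum_m\ip{V(\x_t^m)-V(\overline\x_t)}{\x_t^m-\overline\x_t},
\]
which is at least $\ip{V(\z)}{\overline\x_t-\z}-L\|Q\bX_t\|^2$. Furthermore,
\[
2\eta\E\|\bb_t-\bb_t'\|^2\le8\eta L^2\delta^2\le4L\delta^2,\qquad 2\eta\E\|\overline\e_t-\overline\e_t'\|^2\le\frac{4\eta\sigma^2}M.
\]
Averaging over $t$ and applying Lemma~\ref{lem:noise} as before, we get
\[
\E[\err(\x_o)]\le\frac{D^2}{2\eta T}+\frac{\sigma D}{\sqrt{MT}}+\frac{4\eta\sigma^2}{M}+5L\delta^2.
\]
Together with \eqref{eq:A} and \eqref{eq:drift}, this proves \eqref{eq:lesgd-eta}.

\paragraph{Choice of step size.}
For $\eta=\eta_1$ we have
\[
\frac{D^2}{2\eta KR}\le\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+2\Delta,\qquad
\frac{4\eta\sigma^2}M\le\frac{2\sigma D}{\sqrt{MKR}},\qquad 20LK\eta^2\sigma^2\le\frac54\Delta.
\]
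For $\eta=\eta_2$ we have
\begin{equation}\label{eq:eta2}
\frac{D^2}{2\eta KR}+2\eta\sigma^2\le\frac{LD^2}{KR}+\frac{2\sigma D}{\sqrt{KR}}.
\end{equation}
Substituting into \eqref{eq:lesgd-eta} gives \eqref{eq:lesgd-rate}.\qed

\section{Proof of Theorem~\ref{thm:lace}}\label{app:lace}

Fix $\z\in\Z_D$. Up to the last step, every inequality holds for every realization of the noise.

\paragraph{One round on one client.}
Define the $\rho$-strongly convex function
\[
\psi_r^m(\bu)=\phi(\bu)+\ip{\y_{r-1}^m}{\bu}+\frac\rho2\|\bu-\z_{r-1}\|^2.
\]
Since $\beta_{k-1}+\rho=\beta_k$, completing the square shows that local step $k$ is the step of Lemma~\ref{lem:step} with $A=V_m$, $\psi=\psi_r^m$, $\w=\z_{r,k-1}^m$ and $\beta=\beta_{k-1}\ge1/\eta\ge2L$. Let $\e_{r,k}^m$ and $\e_{r,k}'^m$ be the noises of its two calls, and put
\[
\Gamma_{r,k}^m(\z)=\eta\|\e_{r,k}^m-\e_{r,k}'^m\|^2+\ip{\e_{r,k}'^m}{\z-\x_{r,k}^m}.
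\]
The lemma and the monotonicity of $V_m$ give
\[
\ip{V_m(\z)}{\x_{r,k}^m-\z}+\psi_r^m(\x_{r,k}^m)-\psi_r^m(\z)\le\frac{\beta_{k-1}}2\|\z_{r,k-1}^m-\z\|^2-\frac{\beta_k}2\|\z_{r,k}^m-\z\|^2+\Gamma_{r,k}^m(\z).
\]
Average over $k$, apply Jensen's inequality to $\psi_r^m$, and expand $\psi_r^m$. Because $\frac{\beta_0}{2K}+\frac\rho2=\frac{\beta_K}{2K}$, we obtain
\begin{equation}\label{eq:round}
\begin{aligned}
&\ip{V_m(\z)+\y_{r-1}^m}{\x_r^m-\z}+\phi(\x_r^m)-\phi(\z)+\frac\rho2\|\x_r^m-\z_{r-1}\|^2\\
&\qquad\le\frac{\beta_K}{2K}\Big(\|\z_{r-1}-\z\|^2-\|\z_{r,K}^m-\z\|^2\Big)+\frac1K\sum_k\Gamma_{r,k}^m(\z).
\end{aligned}
\end{equation}

\paragraph{Averaging over clients.}
Let $\q_r^m=V_m(\z)-V(\z)+\y_r^m$. The corrections sum to zero in every round, so $\sum_m\q_r^m=\mathbf 0$. Hence
\[
\frac1M\sum_m\ip{V_m(\z)+\y_{r-1}^m}{\x_r^m-\z}=\ip{V(\z)}{\overline\x_r-\z}+\frac1M\sum_m\ip{\q_{r-1}^m}{\x_r^m-\overline\x_r}.
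\]
Convexity gives $\frac1M\sum_m\phi(\x_r^m)\ge\phi(\overline\x_r)$ and $\frac1M\sum_m\|\z_{r,K}^m-\z\|^2\ge\|\z_r-\z\|^2$. Since the mean minimizes the sum of squared distances, $\sum_m\|\x_r^m-\z_{r-1}\|^2\ge\sum_m\|\x_r^m-\overline\x_r\|^2$.

Suppose first that $\zeta>0$, so that $\rho>0$. From $\q_r^m=\q_{r-1}^m+\rho(\x_r^m-\overline\x_r)$ we get the identity
\[
\ip{\q_{r-1}^m}{\x_r^m-\overline\x_r}+\frac\rho2\|\x_r^m-\overline\x_r\|^2=\frac{\|\q_r^m\|^2-\|\q_{r-1}^m\|^2}{2\rho}.
\]
Define the potential
\[
\Phi_r(\z)=\frac{\beta_K}{2K}\|\z_r-\z\|^2+\frac1{2\rho M}\sum_m\|\q_r^m\|^2.
\]
The mean of \eqref{eq:round} over $m$ then implies
\begin{equation}\label{eq:potential}
\ip{V(\z)}{\overline\x_r-\z}+\phi(\overline\x_r)-\phi(\z)\le\Phi_{r-1}(\z)-\Phi_r(\z)+\frac1{MK}\sum_{m,k}\Gamma_{r,k}^m(\z).
\end{equation}
By Assumption~\ref{ass:het} and $\rho=\zeta/D$,
\[
\Phi_0(\z)\le\frac{D^2}{2\eta K}+\frac{\rho D^2}2+\frac{\zeta^2}{2\rho}=\frac{D^2}{2\eta K}+\zeta D.
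\]
If $\zeta=0$, then $\rho=0$ and every $\q_r^m$ vanishes. In that case \eqref{eq:potential} and the final bound on $\Phi_0$ hold with the second term of $\Phi_r$ omitted.

\paragraph{Summing over rounds.}
Average \eqref{eq:potential} over $r$, using the convexity of $\phi$ and $\Phi_R\ge0$. Take the supremum over $\z\in\Z_D$ and then expectations. Lemma~\ref{lem:noise} gives
\[
\E[\err(\x_o)]\le\frac{D^2}{2\eta KR}+\frac{\zeta D}R+2\eta\sigma^2+\frac{\sigma D}{\sqrt{MKR}},
\]
and \eqref{eq:eta2} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:cor}

If all $2MK$ calls of a round are made at one point, their mean is an unbiased estimate of $V$ with variance at most $\sigma^2/(2MK)$. Minibatch extragradient is Algorithm~\ref{alg:lace} run on a single virtual client with this oracle, with $\rho=0$, one local step, and $S=\lceil R/2\rceil$ iterations. The output does not depend on the last oracle answer, so $2S-1\le R$ rounds suffice. Theorem~\ref{thm:lace} bounds the error by
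\[
\frac{LD^2}S+\frac{3\sigma D}{\sqrt{2MKS}}\le\frac{2LD^2}R+\frac{3\sigma D}{\sqrt{MKR}}.
\]
This is at most $3\Rate_\zeta$ when the minimum in \eqref{eq:rate} equals its first argument. When it equals the second, the bound for \lace\ is at most $3\Rate_\zeta$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By translation, let $\z_0=\mathbf 0$. Both parts follow from one reduction. Fix integers $N\ge2$ and $n\ge1$, and let $J=[N]\times[n]$. A vector $\w\in\R^J$ consists of blocks $\w_1,\dots,\w_N\in\R^n$, and $\w_+$ denotes its coordinatewise positive part. Put
\[
a=\frac D{4\sqrt N},\qquad\bu=\frac{\mathbf 1}{\sqrt n}\in\R^n,\qquad\bu^{(N)}=(\mathbf 0,\dots,\mathbf 0,\bu),\qquad\w^\circ=\big(a\bu,\dots,a\bu,\tfrac a2\bu\big),
\]
and $\clip(t)=\min\{a,\max\{0,t\}\}$.

\begin{defn}[Chain]\label{def:chain}
A \emph{chain} consists of maps $F_1,\dots,F_M:\R^J\to\R^J$ with mean $F$, together with unbiased estimators $\widetilde F_m(\cdot,\xi)$, such that for all $m,\w,\w'$:
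\begin{enumerate}
\item[(C1)] $\widetilde F_m(\w,\xi)$ depends on $\w$ only through $\w_+$;
\item[(C2)] $\|F_m(\w)-F_m(\w')\|\le\frac32\|\w-\w'\|$ and $\ip{F_m(\w)-F_m(\w')}{\w-\w'}\le\|\w-\w'\|^2$;
\item[(C3)] $\|F(\w)\|\le D/4$, and $F(\w^\circ)=\w^\circ+\frac{\lambda a}4\bu^{(N)}$ for some $\lambda\in[\frac23,1]$.
\end{enumerate}
\end{defn}

Index the $2MKR$ calls by $q$, and let $m(q)$ and $\xi_q$ be the client and the sample of call $q$. Write $q'\prec q$ if $q'$ is in an earlier round than $q$, or is an earlier call of the same client in the same round. We treat the output as one more query, indexed by $o$, with $q\prec o$ for every call $q$.

\begin{defn}[Slow Chain]\label{def:slow}
A chain is \emph{slow} if for every realization of the samples there are sets $S_q\subseteq J$, one for each call and one for $o$, such that:
\begin{enumerate}
\item[(S1)] if $q'\prec q$, then $S_{q'}\subseteq S_q$, and $\supp\widetilde F_{m(q')}(\w,\xi_{q'})\subseteq S_q$ whenever $\supp\w_+\subseteq S_{q'}$;
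\item[(S2)] $S_o$ contains no coordinate of block $N$.
\end{enumerate}
\end{defn}

We embed a chain along hidden directions. Let
\[
\epsilon=\frac1{1200N},\qquad\theta=\frac\epsilon{\sqrt{|J|}},\qquad d'=\Big\lceil2\theta^{-2}\ln\big(2|J|(2MKR+1)\big)\Big\rceil,\qquad d=|J|\,d'.
\]
Divide the coordinates of $\R^d$ into groups of size $d'$ indexed by $J$. For $j\in J$, let $\bv_j$ have independent uniform entries $\pm1/\sqrt{d'}$ on group $j$ and zeros elsewhere. The $\bv_j$ are drawn independently, and they are orthonormal. Let $U$ be the matrix with these columns. For $0<\ell\le L/3$, define
\begin{equation}\label{eq:embed}
W(\x)=U^\top\x-\theta\|\x\|\mathbf 1,\qquad V_m(\x)=\ell\Big((1+5\epsilon)\x-UF_m(W(\x))\Big).
\end{equation}
The oracle $\widetilde V_m$ is given by the same formula with $\widetilde F_m$ in place of $F_m$.

\begin{lemma}\label{lem:reduction}
For every chain and every $U$, the operators \eqref{eq:embed} satisfy Assumption~\ref{ass:op}, and $V$ has a zero in $\Z_D$. If the chain is slow, then for every federated algorithm there is a $U$ such that
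\[
\E[\err(\x_o)]\ge\frac{\ell D^2}{800N}.
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:reduction}, after constructing the two chains.

\subsection{Proof of Part (i)}

Let $\kappa=\sigma\sqrt{KR}/(LD)$, and set
\[
n=\min\{K,1+\lfloor\kappa\rfloor\},\qquad h=\lceil4K/n\rceil,\qquad N=Rh+1,\qquad\ell=L/3.
\]
Then $4KR/n\le N\le16KR/n$. Also $n(n-1)\le2\kappa^2$, because $n=1$ when $\kappa<1$.

\paragraph{The chain.}
For $\bv\in\R^n$, define
\begin{align*}
s(\bv)&=\ip{\bu}{\bv_+},&\omega(\bv)&=\|\bv_+-s(\bv)\bu\|,\\
b(\bv)&=\clip\big(s(\bv)+\omega(\bv)\big),&g(\bv)&=\clip\big(s(\bv)-\omega(\bv)\big).
\end{align*}
All clients have the same map $F_m=F$, with blocks
\[
F(\w)_i=\tfrac12\big(b(\w_i)+g(\w_{i-1})\big)\bu,\qquad i\in[N],
\]
where $g(\w_0)$ stands for the constant $a$. Each block of $F(\w)$ has the form $\tau\bu$ with $\tau\in[0,a]$, and the first block is nonzero.

Let $\xi$ be uniform on $[n]$, and let $\mathbf 1_\xi\in\R^n$ be the corresponding standard basis vector. To form $\widetilde F(\w,\xi)$, take the last nonzero block $\tau\bu$ of $F(\w)$ and replace it by $\tau\sqrt n\,\mathbf 1_\xi$. This estimator is unbiased, and $\|\widetilde F(\w,\xi)-F(\w)\|^2=\tau^2(n-1)$. Therefore, for every $\x$ and $\xi$,
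\[
\|\widetilde V_m(\x)-V(\x)\|^2\le\ell^2a^2(n-1)\le\frac{L^2D^2\,n(n-1)}{576KR}\le\sigma^2.
\]

\paragraph{Conditions (C1)--(C3).}
Condition (C1) holds by construction. For (C3), we have $\|F(\w)\|\le a\sqrt N=D/4$. Moreover, $b(t\bu)=g(t\bu)=t$ for $t\in[0,a]$, which gives $F(\w^\circ)=\w^\circ+\frac a4\bu^{(N)}$.

For (C2), we show that $F$ is nonexpansive. Given $\w$ and $\w'$, write $\delta s_i=s(\w_i)-s(\w_i')$, and define $\delta\omega_i,\delta b_i,\delta g_i$ in the same way, so that $\delta g_0=0$. Decomposing $(\w_i)_+-(\w_i')_+$ along $\bu$ and its orthogonal complement gives
\[
\delta s_i^2+\delta\omega_i^2\le\|(\w_i)_+-(\w_i')_+\|^2\le\|\w_i-\w_i'\|^2.
\]
Since $\clip$ is $1$-Lipschitz,
\begin{align*}
\|F(\w)-F(\w')\|^2&=\frac14\sum_{i=1}^N(\delta b_i+\delta g_{i-1})^2\le\frac12\sum_{i=1}^N(\delta b_i^2+\delta g_i^2)\\
&\le\frac12\sum_{i=1}^N\big((\delta s_i+\delta\omega_i)^2+(\delta s_i-\delta\omega_i)^2\big)\le\|\w-\w'\|^2.
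\end{align*}

The map $W$ is $(1+\epsilon)$-Lipschitz, so $V=\ell(1+5\epsilon)(I-G)$ for a nonexpansive map $G$. Expanding $\|G(\z)-G(\z')\|^2\le\|\z-\z'\|^2$ shows that $V$ is co-coercive with constant $2\ell(1+5\epsilon)\le L$.

\paragraph{The chain is slow.}
Suppose $\bv\in\R^n$ has at most $n/2$ positive entries. Cauchy--Schwarz gives $s(\bv)^2\le\frac12\|\bv_+\|^2$. As $s(\bv)^2+\omega(\bv)^2=\|\bv_+\|^2$, it follows that $s(\bv)\le\omega(\bv)$, and so $g(\bv)=0$. Also, $b(\bv)=0$ if $\bv_+=\mathbf 0$.

For $i\in[N]$ and $A\subseteq[n]$, let $S(i,A)$ consist of all coordinates of blocks $1,\dots,i-1$ and the coordinates $A$ of block $i$. Suppose $|A|\le n/2$ and $\supp\w_+\subseteq S(i,A)$. Then $F(\w)$ vanishes beyond block $i$. Its block $i$ is thus either zero or the last nonzero block. In both cases,
\begin{equation}\label{eq:onecoord}
\supp\widetilde F(\w,\xi)\subseteq S(i,A\cup\{\xi\}).
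\end{equation}

We give each client a state $(i,A)$ that depends only on the samples. At the start of round $r$ the state is $((r-1)h+1,\emptyset)$. After a call with sample $\xi$, the state becomes $(i,A\cup\{\xi\})$ if $|A\cup\{\xi\}|\le n/2$, and $(i+1,\emptyset)$ otherwise. Let $S_q=S(i,A)$ for the state just before call $q$, and let $S_o=S(N,\emptyset)$.

Within a round, the sets of a client increase. By \eqref{eq:onecoord}, the set after a call contains the support required by (S1). Each increment of $i$ takes more than $n/2$ calls, so a round contains fewer than $4K/n$ increments, hence at most $h-1$. Every state reached in round $r$ therefore has $i\le rh$, and its set lies in $S(rh+1,\emptyset)$. This is the starting set of all clients in round $r+1$, or $S_o$ if $r=R$. So (S1) and (S2) hold.

\paragraph{Conclusion.}
Lemma~\ref{lem:reduction} gives an instance with
\[
\E[\err(\x_o)]\ge\frac{LD^2}{2400N}\ge\frac{1}{38400}\cdot\frac{nLD^2}{KR}.
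\]
Since $n\ge1$ and $n\ge\min\{K,\kappa\}$, the factor $\frac{nLD^2}{KR}$ is at least $\frac{LD^2}{KR}$ and at least $\min\big\{\frac{LD^2}R,\frac{\sigma D}{\sqrt{KR}}\big\}$.\qed

\subsection{Proof of Part (ii)}

If $\zeta=0$, the zero operators suffice. Otherwise take $n=1$, $N=R+1$, $\ell=\min\{L/3,\zeta/D\}$, and exact oracles $\widetilde F_m=F_m$. Let $\clip(w_0)$ stand for the constant $a$. For each $p\in\{0,1\}$, let $\lfloor M/2\rfloor$ clients be of \emph{type $p$}, with
\[
F_m(\w)_i=\tfrac12\clip(w_i)+\begin{cases}\clip(w_{i-1}),&i\equiv p\pmod 2,\\0,&\text{otherwise.}\end{cases}
\]
If $M$ is odd, the remaining client has $F_m(\w)_i=\clip(w_i)$.

Condition (C1) and the Lipschitz bound in (C2) are immediate. For a client of type $p$, write $\delta_i=w_i-w_i'$. Then
\[
\ip{F_m(\w)-F_m(\w')}{\w-\w'}\le\frac12\sum_i\delta_i^2+\sum_{i\ge2,\ i\equiv p}|\delta_i||\delta_{i-1}|\le\sum_i\delta_i^2,
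\]
because the pairs $\{i-1,i\}$ in the second sum are disjoint. The map of the remaining client is nonexpansive. This proves (C2).

With $\lambda=2\lfloor M/2\rfloor/M\in[\frac23,1]$, the mean map is
\[
F(\w)_i=\big(1-\tfrac\lambda2\big)\clip(w_i)+\tfrac\lambda2\clip(w_{i-1})\in[0,a],
\]
which gives (C3). All coordinates of $F_m$ and $F$ lie in $[0,\frac32a]$, so for every $\x$,
\[
\|V_m(\x)-V(\x)\|\le\tfrac32\ell a\sqrt N=\tfrac38\ell D\le\zeta.
\]

For a call $q$ in round $r$, let $S_q=\{1,\dots,r\}$ if its client has type $p\equiv r\pmod 2$, and $S_q=\{1,\dots,r-1\}$ otherwise. Let $S_o=\{1,\dots,R\}$. For every call, if $i$ is the first index outside $S_q$, then $F_{m(q)}(\w)_i$ has no term $\clip(w_{i-1})$. Hence $\supp\w_+\subseteq S_q$ implies $\supp F_{m(q)}(\w)\subseteq S_q$. The sets increase along $\prec$, and $N\notin S_o$, so the chain is slow. Lemma~\ref{lem:reduction} gives an instance with
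\[
\E[\err(\x_o)]\ge\frac{\ell D^2}{800(R+1)}\ge\frac{\min\{LD^2,\zeta D\}}{4800R}.
\]
This proves part (ii).\qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\paragraph{Regularity.}
Since $\|\theta\mathbf 1\|=\epsilon$, the vectors $W(\x)-W(\x')$ and $U^\top(\x-\x')$ differ by at most $\epsilon\|\x-\x'\|$ in norm. In particular, $W$ is $(1+\epsilon)$-Lipschitz. By (C2),
\[
\ip{F_m(W(\x))-F_m(W(\x'))}{U^\top(\x-\x')}\le\Big((1+\epsilon)^2+\tfrac32\epsilon(1+\epsilon)\Big)\|\x-\x'\|^2\le(1+5\epsilon)\|\x-\x'\|^2.
\]
So $V_m$ is monotone. Its Lipschitz constant is at most $\ell\big(1+5\epsilon+\frac32(1+\epsilon)\big)\le3\ell\le L$.

By (C3), the continuous map $\x\mapsto UF(W(\x))/(1+5\epsilon)$ takes values in the ball of radius $D/4$. Brouwer's theorem gives a fixed point in that ball, which is a zero of $V$. Using this zero as the comparison point shows that $\err(\x)\ge0$ for every $\x$.

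\paragraph{Points that miss the last block have large error.}
We claim that
\begin{equation}\label{eq:gap}
W(\x)_j\le0\text{ for all $j$ in block $N$}\quad\Longrightarrow\quad\err(\x)\ge\frac{\ell D^2}{400N}.
\end{equation}
If $\|\x\|\ge D$, take $\z=\frac D2\x/\|\x\|$. By (C3),
\[
\ip{V(\z)}{\x-\z}\ge\ell\Big(\frac D2-\frac D4\Big)\Big(\|\x\|-\frac D2\Big)\ge\frac{\ell D^2}8.
\]
If $\|\x\|<D$, take $\z=U\w^\circ$. Then $\|\z\|\le D/4$ and $\|W(\z)-\w^\circ\|\le\epsilon D/4$. By (C2) and (C3),
\[
\frac{V(\z)}\ell=-\frac{\lambda a}4U\bu^{(N)}+\mathbf r,\qquad\|\mathbf r\|\le\Big(5+\frac32\Big)\frac{\epsilon D}4\le2\epsilon D.
\]
The hypothesis of \eqref{eq:gap} gives $\ip{U\bu^{(N)}}{\x}\le\sqrt n\,\theta\|\x\|\le\epsilon D$, while $\ip{U\bu^{(N)}}{\z}=a/2$. Using $\|\x-\z\|\le\frac54D$, $a\le D/4$ and $\lambda\in[\frac23,1]$, we get
\[
\frac{\ip{V(\z)}{\x-\z}}\ell\ge\frac{\lambda a}4\Big(\frac a2-\epsilon D\Big)-\frac52\epsilon D^2\ge\frac{a^2}{12}-3\epsilon D^2=\frac{D^2}{192N}-\frac{D^2}{400N}\ge\frac{D^2}{400N}.
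\]
This proves \eqref{eq:gap}.

\paragraph{The output misses the last block.}
Condition on the seed of the algorithm and on all samples. These are independent of $U$, and they fix the sets $S_q$. Let $\w|_S$ denote $\w$ with the coordinates outside $S$ set to zero. Consider a \emph{censored run} of the algorithm, in which call $q$ at a point $\x$ receives the answer
\[
\ell\Big((1+5\epsilon)\x-U\widetilde F_{m(q)}\big(W(\x)|_{S_q},\xi_q\big)\Big).
\]
Let $\x_q'$ be the queries of this run, including its output $\x_o'$.

We show by induction along $\prec$ that $\x_q'$ is a function of $\{\bv_j:j\in S_q\}$. Let $q'\prec q$. By the induction hypothesis, $\x_{q'}'$ and $W(\x_{q'}')|_{S_{q'}}$ depend only on the $\bv_j$ with $j\in S_{q'}\subseteq S_q$. By (S1), the vector that $U$ multiplies in the answer to $q'$ is supported in $S_q$. So every answer available to $q$ is a function of $\{\bv_j:j\in S_q\}$, and hence so is $\x_q'$.

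For $j\notin S_q$, the vector $\bv_j$ is therefore independent of $\x_q'$. Hoeffding's inequality gives
\[
\Pr\big[W(\x_q')_j>0\big]=\Pr\big[\ip{\bv_j}{\x_q'}>\theta\|\x_q'\|\big]\le e^{-d'\theta^2/2}.
\]
There are at most $|J|(2MKR+1)$ such pairs $(q,j)$. By the choice of $d'$, with probability at least $\frac12$ we have $\supp W(\x_q')_+\subseteq S_q$ for every $q$, including $o$.

On this event, (C1) shows that every censored answer equals the true answer at the same point. By induction, the true run coincides with the censored run. By (S2), its output satisfies the hypothesis of \eqref{eq:gap}. Since $\err\ge0$, the expected error over $U$, the seed and the samples is at least $\ell D^2/(800N)$. Some fixed $U$ attains at least this value.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bounds.}
Corollary~\ref{cor:upper} gives $3\Rate_\zeta$ in both cases. If $\phi=0$, a solution $\z^*\in\Z_D$ is a zero of the continuous operator $V$. By monotonicity, the output $\z_0$ then has $\err(\z_0)\le D\|V(\z_0)\|\le LD^2$.

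\paragraph{The statistical term.}
We use the classical two-point argument. Let $\sigma>0$, $d=1$, $z_0=0$ and $v=\sigma/(4\sqrt{MKR})$. For $s\in\{-1,1\}$, consider two families of homogeneous instances, both with additive $\mathcal N(0,\sigma^2)$ noise.
\begin{itemize}
\item Let $\phi=0$ and $V(x)=\ell(x-sD)$, with $\ell=\min\{L,v/D\}$. If $sx\le0$, the comparison point $sD/2$ shows that $\err(x)\ge\ell D^2/4$.
\item Let $\phi$ be the indicator of $[-D,D]$, and let $V(x)=-sv$. If $sx\le0$, the comparison point $sD$ shows that $\err(x)\ge vD$.
\end{itemize}
In both families $sD$ is a solution and $\err\ge0$. At any query, the means of the answers for $s=1$ and $s=-1$ differ by at most $2v$. By the chain rule, the Kullback--Leibler divergence between the two laws of the seed and the answers is at most $2MKR\cdot(2v)^2/(2\sigma^2)=\frac14$. Pinsker's inequality bounds their total variation distance by $\frac12$. Hence $\Pr[sx_o\le0]\ge\frac14$ for one of the two signs, and
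\begin{equation}\label{eq:stat}
\mathfrak R^{\rm unc}\ge\frac1{64}\min\left\{LD^2,\frac{\sigma D}{\sqrt{MKR}}\right\},\qquad\mathfrak R\ge\frac1{16}\cdot\frac{\sigma D}{\sqrt{MKR}}.
\end{equation}
These bounds are trivial when $\sigma=0$.

\paragraph{Combining the bounds.}
We have $\mathfrak R\ge\mathfrak R^{\rm unc}$ and
\[
\Rate_\zeta\le\left(\frac{LD^2}{KR}+\min\left\{\frac{LD^2}R,\frac{\sigma D}{\sqrt{KR}}\right\}\right)+\frac{\min\{LD^2,\zeta D\}}R+\frac{\sigma D}{\sqrt{MKR}}.
\]
Each of the three summands is at most a universal multiple of $\mathfrak R$, by Theorem~\ref{thm:lower}(i), Theorem~\ref{thm:lower}(ii) and \eqref{eq:stat}, respectively. The quantity $\min\{LD^2,\Rate_\zeta\}$ is bounded by the same sum with the last summand truncated at $LD^2$, which gives the lower bound on $\mathfrak R^{\rm unc}$. When $\zeta=0$, the second summand vanishes and only homogeneous instances are used.\qed

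\end{document}
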